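\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{\LARGE \bf Event-Triggered Boundary Control of Linearized Mixed-Autonomy Traffic: Critical Decay Rate and Sharp Update Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
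Ramp meters and speed limits are reset only at isolated instants, so boundary control of traffic with human-driven vehicles (HV) and autonomous vehicles (AV) must use piecewise constant inputs. This paper determines how often such inputs have to be updated. We treat the linearized $4\times4$ congested traffic model and, more generally, linear strictly hyperbolic systems with nonzero speeds in which all waves entering at one boundary are actuated. The model is assumed to be known exactly, and its couplings may have any size. The answer is governed by a critical rate $\mu^\star$, computed from the boundary reflections and the transit times. Every positive $L^2$ decay rate $\mu<\mu^\star$ is achieved by a dynamic event-triggered mechanism with a uniform dwell time. For positive $\mu>\mu^\star$ and initial states of bounded variation, an event-triggered backstepping controller achieves the rate $\mu$ with at most $\e^{(\mu-\mu^\star)t+o(t)}$ updates up to time $t$. For a dense set of these states, no piecewise constant input achieves that rate with a smaller exponent. The critical exponent doubles if one sequence of update times must serve all such states. In particular, exponential stabilization with a dwell time is possible if and only if $\mu^\star>0$. Both signs of $\mu^\star$ occur in the traffic model.
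\end{abstract}

\section{Introduction}
Stop-and-go waves on a congested freeway can be damped from the end of the segment by ramp metering or variable speed limits. Backstepping provides such controllers for the linearized Aw-Rascle-Zhang (ARZ) model~\cite{yu} and for its two-class extension~\cite{burkhardt}, which describes a mixture of human-driven vehicles (HV) and autonomous vehicles (AV). These controllers vary continuously in time, whereas a roadside actuator holds each command until it receives the next one.

Event-triggered control (ETC) lets the state decide when a new command is sent. Dynamic triggering rules are due to Girard~\cite{girard}, and were combined with backstepping for $2\times2$ hyperbolic partial differential equations (PDEs) by Espitia et al.~\cite{espitia}. For that class, global exponential stability with a dwell time was obtained by Rathnayake and Diagne~\cite{rathnayake}, and with an observer-based performance barrier by Somathilake and Diagne~\cite{somathilake}. The latter work assumes that the product of the two reflection coefficients has modulus at most $1/2$. For abstract linear systems, stabilization by periodic sampling essentially requires a finite-dimensional unstable part~\cite{rebarber,logemann}, and this structure also leads to event-triggered designs with a dwell time~\cite{wakaiki,baloul}. Baloul et al.~\cite{baloul} give a system with a bounded control operator for which no triggering rule has both bounded trajectories and a dwell time independent of the initial state. These works do not quantify the number of updates needed when a dwell time is out of reach.

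For traffic, ETC of the single-class ARZ model is studied in~\cite{cascade,barrier}. Our starting point is the design of Zhang and Yu~\cite{zhangyu} for the $4\times4$ mixed-autonomy model. Their main theorem gives an exponential estimate whose rate is reduced by a term that grows with the in-domain couplings. They also state a dwell-time result with no condition on the reflection at the actuated boundary. However, \cite[Lemma 3]{zhangyu} differentiates the actuation deviation without the contribution of the reflected trace. We shall see that a condition on the reflections cannot be avoided.

This paper makes two contributions. Both concern linear strictly hyperbolic systems of any size, with nonzero speeds, exactly known coefficients and full actuation at one boundary. First, we identify a number $\mu^\star$ such that exponential stabilization with a dwell time is possible exactly when $\mu^\star>0$, and $\mu^\star$ is then the supremum of the achievable rates. For $2\times2$ systems, this replaces the bound $1/2$ above by the sharp threshold $1$. Second, and mainly, we go beyond this limit. For initial states of bounded variation, we achieve every rate $\mu>0$ without Zeno behavior and without conditions on the couplings or reflections. When $\mu>\mu^\star$, the number of updates grows with exponent at most $\mu-\mu^\star$. On a dense set of such states, this exponent is optimal among all piecewise constant inputs, including those computed offline. For update times fixed independently of the state, the critical exponent is $2(\mu-\mu^\star)$. We are not aware of earlier results on these exponents.

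Section~\ref{sec2} recalls the traffic model. Section~\ref{sec3} reduces the controlled system to a convolution equation. Section~\ref{sec4} presents two triggering mechanisms and proves the lower bounds. Section~\ref{sec5} tests the criterion on a freeway segment, and Section~\ref{sec6} lists the remaining questions.

\section{Mixed-autonomy Traffic PDE Model}\label{sec2}
In the model of~\cite{burkhardt,zhangyu}, the density $\rho_i$ and the velocity $v_i$ of class $i\in\{\rm h,a\}$ satisfy, on a road of length $L$,
\begin{align}
\partial_t\rho_i+\partial_x(\rho_iv_i)&=0,\\
(\partial_t+v_i\partial_x)(v_i-V_{e,i})&=(V_{e,i}-v_i)/\tau_i .
\end{align}
The equilibrium speed is $V_{e,i}=V_i(1-(AO/\overline{AO}_i)^{\gamma_i})$. It depends on the area occupancy $AO=\alpha_{\rm h}\rho_{\rm h}+\alpha_{\rm a}\rho_{\rm a}$, where $\alpha_i$ is the impact area of a vehicle divided by the road width. The impact area increases with the car-following gap. At the inlet, both densities and the total flux are held at their equilibrium values. The input is the deviation of the total flux at the outlet.

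We linearize at an equilibrium $(\rho_i^\star,v_i^\star)$ with positive entries. Put $b_i=-\rho_i^\star\,\dd V_{e,i}/\dd AO>0$, and let $y_i$ be $\rho_i^\star$ times the deviation of $v_i-V_{e,i}$. Then
\begin{align}
&\partial_t\tilde\rho_i+\partial_x\tilde q_i=0,\qquad
\partial_ty_i+v_i^\star\partial_xy_i=-y_i/\tau_i,\label{lin1}\\
&\tilde q_i=v_i^\star\tilde\rho_i+y_i-b_i(\alpha_{\rm h}\tilde\rho_{\rm h}+\alpha_{\rm a}\tilde\rho_{\rm a}).\label{lin2}
\end{align}
The wave speeds are $\lambda_1=v_{\rm a}^\star$, $\lambda_3=v_{\rm h}^\star$ and the two roots $\lambda_2>\lambda_4$ of
\begin{equation}
\sum\nolimits_i\frac{\alpha_ib_i}{v_i^\star-\lambda}=1.\label{disp}
\end{equation}
We assume $v_{\rm a}^\star\ne v_{\rm h}^\star$, so that $\lambda_2$ lies strictly between $\lambda_1$ and $\lambda_3$. We work in the congested regime $\lambda_4<0$.

\section{Backstepping Control Design}\label{sec3}
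Below, $\|\cdot\|$ is the norm of $L^2(0,L)$, and $\|\cdot\|_{BV}$ is the sum of the $L^1$ norm and the total variation. Functions of time are zero before the initial time. The Laplace transform of $u$ is $\hat u$, and $*$ denotes convolution in time. A function $u$ of locally bounded variation is taken right-continuous, and $|Du|$ is its variation measure. The constant $C$ may change from line to line. It depends on the system and the chosen parameters, but not on time or on the initial state.

\subsection{Boundary control model}
We consider $\w=(\w^+,\w^-)\in\mathbb R^n\times\mathbb R^p$ governed by
\begin{align}
\w_t+\Lambda(x)\w_x&=\Sigma(x)\w,\qquad \w(\cdot,0)=\w_0,\label{s1}\\
\w^+(0,t)&=Q\w^-(0,t),\label{s2}\\
\w^-(L,t)&=R\w^+(L,t)+U(t).\label{s3}
\end{align}
The following assumption is in force throughout.

\begin{assum}\label{ass}
The matrix $\Lambda={\rm Diag}\{\lambda_1,\dots,\lambda_{n+p}\}$ is $C^1$. At each $x$ its diagonal entries are distinct, the first $n\ge1$ being positive and the last $p\ge1$ negative. The matrix $\Sigma$ is continuous with zero diagonal. The constant real matrices $Q$ and $R$ are arbitrary.
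\end{assum}

The diagonal of $\Sigma$ can always be removed by an exponential scaling of the components. The traffic model takes this form with $n=3$ and $p=1$~\cite{burkhardt,zhangyu}, under a nondegeneracy condition made explicit in Section~\ref{sec5}. For $\w_0\in L^2$ and $U\in L^2_{\rm loc}$, we use the standard solution along characteristics. It is continuous in $t$ with values in $L^2(0,L)$, and continuous in $x$ with values in $L^2_{\rm loc}$.

\begin{defi}
A \emph{held input} is a function that is constant between consecutive update times $0=t_0<t_1<\cdots$. These times either tend to infinity or are finite in number, in which case the last value is held forever. We write $N(t)=\#\{j:t_j\le t\}$. An input \emph{achieves the rate $\mu$ from $\w_0$} if $\sup_{t\ge0}\e^{\mu t}\|\w(t)\|<\infty$.
\end{defi}

Let $\theta_l=\int_0^L\dd x/|\lambda_l(x)|$ be the transit times. Let $\nu_0$ be the $p\times p$ atomic measure with
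\begin{equation}
\hat\nu_0(s)=R\,{\rm Diag}\{\e^{-s\theta_l}\}_{l\le n}\,Q\,{\rm Diag}\{\e^{-s\theta_l}\}_{l>n}.
\end{equation}
It describes one round trip of the waves when $\Sigma=0$. With $\chi_0=\det(I-\hat\nu_0)$, the \emph{critical rate} is
\begin{equation}
\mu^\star=-\sup\{\re s:\chi_0(s)=0\}\in(-\infty,+\infty].\label{crit}
\end{equation}

\subsection{Backstepping controller and actuation deviation}
We use the following result of Coron, Hu and Olive~\cite[Theorem 1]{coron}. There are a matrix function $F\in L^2(0,L)$ and a time $T_0>0$ such that every $L^2$ solution of \eqref{s1}--\eqref{s2} with $\w^-(L,t)=\int_0^LF(\xi)\w(\xi,t)\dd\xi$ vanishes for $t\ge T_0$. Fix any such pair. The continuous-time controller and the actuation deviation are
\begin{align}
\bar U(t)&=\int_0^LF(\xi)\w(\xi,t)\dd\xi-R\w^+(L,t),\label{bs}\\
d(t)&=U(t)-\bar U(t).
\end{align}
For the traffic model, $F$ can be taken from the Volterra kernels of~\cite{burkhardt}, and \eqref{bs} is then the controller sampled in~\cite{zhangyu}.

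The next lemma is a version of the reduction to difference equations of Auriol and Di Meglio~\cite{auriol}. We give a proof because we also need bounds on the variation.

\begin{lem}\label{red}
There are a measure $\nu=\nu_0+g\,\dd t$ supported in $[0,T_0]$, with $g\in L^2$, and a linear map $\w_0\mapsto f$, with $f=0$ outside $[0,T_0)$, such that
\begin{equation}
\|f\|_{L^2}\le C\|\w_0\|,\qquad |Df|(\mathbb R)\le C\|\w_0\|_{BV},\label{fb}
\end{equation}
and, for every $U\in L^2_{\rm loc}$ and $t\ge0$,
\begin{align}
&\bar U=-f-\nu*d,\qquad d=U+f+\nu*d,\label{ren}\\
&\|\w(t)\|\le C\big(\|\w_0\|\one_{\{t<T_0\}}+\|d\|_{L^2(t-T_0,t)}\big),\label{wd}\\
&\|d\|_{L^2(t,t+1)}\le C\sup\nolimits_{t'\ge t}\|\w(t')\|.\label{dw}
\end{align}
\end{lem}
\begin{proof}
Condition \eqref{s3} reads $\w^-(L,t)=\int_0^LF\w\,\dd\xi+d(t)$. Follow each characteristic backward to $t=0$ or to $x=L$, using \eqref{s2} when it meets $x=0$. This gives
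\[
\w=\mathcal A\w_0+\mathcal Bd+\mathcal J\w,
\]
where $\mathcal A\w_0+\mathcal Bd$ is the solution for $\Sigma=0$ and $F=0$. Each component of $\mathcal J\w$ is a finite sum of terms
\begin{equation}
\int_{I(x)}A(\xi)\,w_l\big(\xi,t-\vartheta_1(x)-\vartheta_2(\xi)\big)\dd\xi.\label{term}
\end{equation}
Here $I(x)$ is $[0,x]$, $[x,L]$ or $[0,L]$, and $A\in L^2$. The delay $\vartheta_1+\vartheta_2$ is $C^1$, nonnegative and almost everywhere positive on the domain of integration, and $\vartheta_1'$ does not vanish. A term coming from $\Sigma_{il}$ has $i\ne l$ and $\vartheta_2'=-1/\lambda_i$. A term coming from $F$ has $\vartheta_2'=0$.

For $r\in\{1,2\}$, let $X_r$ be the space of continuous functions of $x$ with values in the space normed by $\|\e^{-\omega t}\cdot\|_{L^r(0,\infty)}$. By \eqref{term}, $\mathcal J$ is majorized on $X_r$ by a scalar kernel $J_\omega(x,\xi)\le\bar A(\xi)$, where $\bar A\in L^2$ and $J_\omega\to0$ almost everywhere as $\omega\to\infty$. Dominated convergence gives
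\[
\|\mathcal J^2\|\le\iint\bar A(x)J_\omega(x,\xi)\,\dd\xi\,\dd x\to0.
\]
For large $\omega$, the operator $(I-\mathcal J)^{-1}$ is therefore bounded on $X_1$ and $X_2$. It is causal and commutes with time delays. Since $\vartheta_1'\neq0$, Minkowski's inequality applied to \eqref{term} yields, on bounded time intervals,
\begin{equation}
\|\w(t)\|_{L^r}\le C\big(\|\w_0\|_{L^r}+\|d\|_{L^r(0,t)}\big).\label{lr}
\end{equation}
For $t\ge T_0$ we restart at $t-T_0$. The state at that time contributes nothing to $\w(t)$, so \eqref{wd} follows.

Let $f$ be $-\bar U$ evaluated on $(I-\mathcal J)^{-1}\mathcal A\w_0$. It vanishes after $T_0$ and satisfies the first bound in \eqref{fb}. The function $\mathcal A\w_0$ differs from its delay by $h$ by at most $Ch\|\w_0\|_{BV}$ in $X_1$. The same is then true of $f$ in $L^1$ for $h\le1$, which gives the second bound.

Now let $\w_0=0$. The component $(\mathcal Bd)_l(\xi,\cdot)$ is a combination of delayed components of $d$, and the delays have derivative $1/\lambda_l$ in $\xi$. After insertion in \eqref{term}, the total delay has derivative $1/\lambda_l-1/\lambda_i$ or $1/\lambda_l$, which never vanishes. Taking this delay as integration variable gives $\mathcal J\mathcal Bd=\mathcal P*d$, with the columns of $\mathcal P$ in $X_2$. Hence
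\[
\w=\mathcal Bd+\big((I-\mathcal J)^{-1}\mathcal P\big)*d.
\]
The same change of variable applies to $\int_0^LF\,\mathcal Bd\,\dd\xi$, while $R(\mathcal Bd)^+(L,\cdot)=\nu_0*d$. Thus $\bar U=-\nu*d$ with $g\in L^2_{\rm loc}$. By \eqref{wd}, $\nu$ is supported in $[0,T_0]$. Linearity gives \eqref{ren}.

Finally, let $l>n$. Along characteristics, the trace $w_l(L,\cdot)$ on $(t,t+\theta_l)$ equals a reparametrization of $w_l(\cdot,t+\theta_l)$ minus an integral of $(\Sigma\w)_l$. Its $L^2$ norm is thus at most $C\sup_{t'\ge t}\|\w(t')\|$, and \eqref{dw} follows.
\end{proof}

Since $\nu$ has no atom at $0$, we can enlarge $\omega$ so that
\begin{equation}
\int\e^{-\omega t}|\nu|(\dd t)\le1/2.\label{half}
\end{equation}
Then $d=\sum_{j\ge0}\nu^{*j}*(U+f)$, where the series defines a locally finite measure. In particular, if $\w_0\in BV$ and $U$ is held, then $d$ and $\bar U$ have locally bounded variation. The value $\bar U(t)$ then depends on the input only through its restriction to $[0,t)$.

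\begin{lem}\label{reach}
Fix $T>0$. For an input $v$ supported in $[-T,0]$, let $\mathcal Wv$ be the state reached at time $0$ from rest at time $-T$. Then
\[
\|\mathcal Wv\|_{BV}\le C|Dv|(\mathbb R),\qquad \|\mathcal Wv\|_{H^1}\le C\|v\|_{H^1(\mathbb R)}.
\]
\end{lem}
\begin{proof}
By \eqref{lr} and \eqref{half}, $\|\w(t)\|_{L^r}\le C\|v\|_{L^r}$ for $t\le0$. Applied to the input $v-v(\cdot-h)$, this gives
\[
\|\w(0)-\w(-h)\|_{L^r}\le C\|v-v(\cdot-h)\|_{L^r}.
\]
In the coordinate $\int_0^x\dd\xi/\lambda_l$, the function $w_l(\cdot,-h)$ differs from the translate of $w_l(\cdot,0)$ by $h$ by at most $Ch\|v\|_{L^r}$ in $L^r$, on their common domain. The spatial difference quotients of $w_l(\cdot,0)$ are thus bounded in $L^r$. The cases $r=1$ and $r=2$ give the two claims.
\end{proof}

\subsection{Inversion of the deviation equation}
For a measure $\Theta$ on $[0,\infty)$, put $\|\Theta\|_a=\int\e^{at}|\Theta|(\dd t)$. We use Wiener's lemma in the following form~\cite[Section 4.18]{hille}. If a finite atomic measure on $[0,\infty)$ has a Laplace transform bounded away from zero on $\re s\ge0$, then it has a convolution inverse that is a finite measure on $[0,\infty)$.

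\begin{lem}\label{inv}
Let $a<\mu^\star$. Then $\inf_{\re s\ge-a}|\chi_0(s)|>0$. Moreover, there are a matrix function $G\in C_c^\infty(0,T_0)$ and a matrix measure $\Theta$ with $\|\Theta\|_a<\infty$ such that every solution of \eqref{ren} satisfies
\begin{equation}
d=\Theta*(U+f+G*d).\label{res}
\end{equation}
\end{lem}
\begin{proof}
Suppose that $\chi_0(z_j)\to0$ with $\re z_j\ge-a$. The real parts are bounded, because $\chi_0\to1$ as $\re s\to\infty$. Along a subsequence, $\chi_0(\cdot+\ii\im z_j)$ converges locally uniformly to an exponential polynomial with constant term $1$ and with a zero in $[-a,\infty)$. By Hurwitz's theorem, $\chi_0$ has a zero with real part greater than $-\mu^\star$. This contradicts \eqref{crit}.

Wiener's lemma with the weight $\e^{at}$, together with Cramer's rule, now shows that $\delta I-\nu_0$ has a convolution inverse $\Theta_0$ with $\|\Theta_0\|_a<\infty$. Here $\delta$ is the Dirac mass. Choose $G\in C_c^\infty(0,T_0)$ with $\|g-G\|_a\|\Theta_0\|_a\le1/2$. A Neumann series gives the inverse $\Theta$ of $\delta I-\nu_0-(g-G)$, and \eqref{res} follows from \eqref{ren}.
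\end{proof}

\section{Event-triggered Boundary Control}\label{sec4}
We define two event-triggered mechanisms (ETMs), one for rates below $\mu^\star$ and one for arbitrary rates. Both give the estimate
\begin{equation}
\|\w(t)\|\le C\e^{-\mu t}\|\w_0\|,\qquad t\ge0.\label{ges}
\end{equation}
By \eqref{wd}, it suffices to prove $\|\e^{\mu t}d\|_{L^2(0,\infty)}\le C\|\w_0\|$. We then turn to lower bounds for arbitrary held inputs.

\subsection{Dynamic triggering below the critical rate}
The first ETM uses a dynamic variable, as in~\cite{girard,espitia,zhangyu}. It samples the smooth signal $-G*d$ in place of $\bar U$.

\begin{defi}\label{etm1}
Let $0<\mu<\mu^\star$, and take $G$ and $\Theta$ from Lemma~\ref{inv} with $a=\mu$. Put $\eta=\mu+1$, $\sigma=1/(2\|\Theta\|_\mu^2)$ and $U_c=-G*d$. Let
\begin{equation}
\dot m=-2\eta m+\sigma|d|^2,\qquad m(0)=\|\w_0\|^2.\label{mdyn}
\end{equation}
The input is $U=U_c(t_j)$ on $[t_j,t_{j+1})$, where
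\begin{equation}
t_{j+1}=\inf\{t>t_j:|U_c(t)-U_c(t_j)|^2\ge m(t)\}.
\end{equation}
If $\w_0=0$, the input is zero and is never updated.
\end{defi}

\begin{thm}\label{dwell}
Let Assumption~\ref{ass} hold and let $0<\mu<\mu^\star$. For every $\w_0\in L^2$, the ETM of Definition~\ref{etm1} gives \eqref{ges} and
\[
t_{j+1}-t_j\ge\tau^\star:=\eta^{-1}\ln(1+\eta/c_0),
\]
where $c_0=1+\sigma^{-1/2}\e^{\eta T_0}\|G'\|_{L^2}$.
\end{thm}
\begin{proof}
Let $\w_0\ne0$, so that $m>0$, and put $\varepsilon=U-U_c$. From \eqref{mdyn},
\[
m(t)\ge\sigma\e^{-2\eta T_0}\|d\|^2_{L^2(t-T_0,t)},
\]
and $m(t')\le\e^{2\eta(t-t')}m(t)$ for $t'\le t$. The first inequality gives $|\dot U_c|=|G'*d|\le c_0\sqrt m$. With the second one, we obtain for $t\in[t_j,t_{j+1}]$
\[
|U_c(t)-U_c(t_j)|\le c_0\eta^{-1}\big(\e^{\eta(t-t_j)}-1\big)\sqrt{m(t)}.
\]
This proves the dwell time. The solution is therefore global, and $|\varepsilon|^2\le m$ at all times.

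Write $[u]=\|\e^{\mu t}u\|_{L^2(0,T)}$. Multiplying \eqref{mdyn} by $\e^{2\mu t}$ and integrating gives $2[\varepsilon]^2\le\|\w_0\|^2+\sigma[d]^2$. By \eqref{res}, $d=\Theta*(f+\varepsilon)$. Hence
\[
[d]\le\|\Theta\|_\mu([f]+[\varepsilon])\le C\|\w_0\|+\tfrac12[d].
\]
Absorbing the last term and letting $T\to\infty$ completes the proof.
\end{proof}

Below $\mu^\star$, the dwell time can even be made arbitrarily long, at the price of a larger constant in \eqref{ges}. This follows from the classical idea of steering finitely many modes~\cite{rebarber,logemann}. We include it for comparison with the regime $\mu>\mu^\star$. Put $\chi=\det(I-\hat\nu)$.

\begin{prop}\label{finite}
Let $0<\mu<\mu^\star$. The number $n_\mu$ of zeros of $\chi$ in $\re s\ge-\mu$, counted with multiplicity, is finite. For every $h>0$ outside a countable set and every $\w_0\in L^2$, some held input with update times $0,h,\dots,n_\mu h$ gives \eqref{ges}.
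\end{prop}
\begin{proof}
In this half-plane, $\hat g(s)\to0$ as $|s|\to\infty$. By Lemma~\ref{inv}, $(I-\hat\nu)^{-1}$ is bounded there outside a compact set, so $n_\mu<\infty$.

The held inputs with these update times that vanish after $n_\mu h$ have $\hat U(s)=s^{-1}(1-\e^{-sh})\Pi(\e^{-sh})$, where $\Pi$ is a vector polynomial of degree less than $n_\mu$. For $h$ outside a countable set, the prefactor is nonzero at the zeros in question, and $s\mapsto\e^{-sh}$ separates them. Hermite interpolation gives a unique $\Pi$ for which $\hat f+\hat U$ vanishes at each zero to at least the same order as $\chi$. Its coefficients are real by symmetry and are bounded by $C\|\w_0\|$.

Then $\hat d=(I-\hat\nu)^{-1}(\hat f+\hat U)$ extends holomorphically to a neighborhood of the half-plane. It is bounded by $C\|\w_0\|$ on the compact set, by Cauchy's formula, and by $C|\hat f+\hat U|$ outside it. The Paley--Wiener theorem gives $\|\e^{\mu t}d\|_{L^2}\le C\|\w_0\|$.
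\end{proof}

\subsection{Arbitrary rates and avoidance of the Zeno phenomenon}
Every update creates a jump, which returns to the actuator and can cause further updates. To limit this effect, the second ETM applies the backstepping controller only in the windows
\[
I_k=[s_k,s_k+T_0),\qquad s_k=k(k+1)T_0,\quad k\ge0.
\]
Sampling will cost a bounded factor in variation per window, and only $O(\sqrt t)$ windows occur before time $t$.

\begin{defi}\label{etm2}
Let $\w_0\in BV$. An input is \emph{intermittent} if it is zero outside the windows, all $s_k$ and $s_k+T_0$ are update times, and $U=\bar U(t_j)$ on $[t_j,t_{j+1})$ whenever $t_j$ lies in a window.

For $\mu>0$ and $\w_0\ne0$, put $\delta_k=\|\w_0\|\e^{-\mu s_k-k^{3/2}}$. The \emph{intermittent ETM} generates the intermittent input in which $s_k+T_0$ is followed by $s_{k+1}$, and $t_j\in I_k$ is followed by the smaller of $s_k+T_0$ and
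\begin{equation}
\inf\{t>t_j:|\bar U(t)-\bar U(t_j)|\ge\delta_k\}.\label{rule}
\end{equation}
\end{defi}

This rule does not use $\mu^\star$. The next lemma holds for any choice of the update times inside the windows.

\begin{lem}\label{var}
Let $a<\mu^\star$ and $\w_0\in BV$. For an intermittent input, put $E_k=\|d\|_{L^2(I_k)}$ and
\[
Z_k=\|\w_0\|_{BV}+\int_{[0,s_k)}\e^{at}\big(|DU|(\dd t)+|d|\,\dd t\big).
\]
There is a constant $C$, independent of $k$ and of the update times, such that
\begin{align}
\|d\|_{L^2(s_k,s_{k+1})}&\le C^{k+1}E_k,\label{va}\\
|D\bar U|((s_k,t])&\le C\e^{-as_k}Z_k,\quad t\in I_k,\label{vb}\\
Z_{k+1}&\le CZ_k+C^{k+1}\e^{as_k}E_k.\label{vc}
\end{align}
For \eqref{vb}, the input need only be defined on $[0,t]$, with finitely many updates.
\end{lem}
\begin{proof}
On $[s_k+T_0,s_{k+1})$ we have $d=\nu*d$, which involves only values of $d$ from time $s_k$ on. By \eqref{half}, the $L^2$ norm of $\e^{-\omega t}d$ on this interval is at most its norm on $I_k$. Since $s_{k+1}-s_k=2(k+1)T_0$, we obtain \eqref{va}.

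Put $H=\e^{-as_k}Z_k$. Differentiating \eqref{res} gives
\[
Dd=\Theta*(DU+Df+G'*d),
\]
so $\int_{[0,s_k)}\e^{at}|Dd|(\dd t)\le CZ_k$. The variation and the $L^1$ norm of $d$ on $[s_k-T_0,s_k)$ are thus at most $CH$, and so is its supremum. We also have $|f(s_k)|+|Df|(I_k)\le CH$: for $k=0$ this follows from \eqref{fb}, and for $k\ge1$ the left side is zero. By \eqref{ren}, $|\bar U(s_k)|\le CH$.

Let $\Phi(t)=|Dd|([s_k-T_0,t])$. Since $d(s_k)=0$, we have $\Phi(s_k)\le CH$. Fix $h\in(0,T_0)$ with $|\nu|([0,h])\le1/4$. Splitting the convolution in \eqref{ren} at $h$ gives, for $t\in I_k$,
\begin{equation}
|D\bar U|((s_k,t])\le CH+\tfrac14\Phi(t)+C\Phi(t-h).\label{step}
\end{equation}
Sampling does not increase variation, that is, $|DU|((s_k,t])\le|D\bar U|((s_k,t])$. Therefore
\[
\Phi(t)\le\Phi(s_k)+2|D\bar U|((s_k,t]).
\]
As $\Phi(t)$ is finite, these two inequalities give $\Phi(t)\le CH+C\Phi(t-h)$. After at most $\lceil T_0/h\rceil$ iterations, we get $\Phi(t)\le CH$. Now \eqref{step} yields \eqref{vb}.

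Including the jumps at both ends of the window,
\[
|DU|([s_k,s_k+T_0])\le2|\bar U(s_k)|+2|D\bar U|((s_k,s_k+T_0)),
\]
which is at most $CH$. This bounds the increment of the first integral in $Z_k$ by $CZ_k$. By \eqref{va} and the Cauchy--Schwarz inequality, the increment of the second is at most $C^{k+1}\e^{as_k}E_k$. This proves \eqref{vc}.
\end{proof}

\begin{thm}\label{upper}
Let Assumption~\ref{ass} hold and let $\mu>0$. For every nonzero $\w_0\in BV$, the intermittent ETM has no Zeno behavior and gives \eqref{ges}. For every $\kappa>\max\{\mu-\mu^\star,0\}$,
\begin{equation}
N(t)\le C_\kappa\frac{\|\w_0\|_{BV}}{\|\w_0\|}\,\e^{\kappa t},\qquad t\ge0.\label{count}
\end{equation}
\end{thm}
\begin{proof}
Choose $a<\min\{\mu,\mu^\star\}$ with $\mu-a<\kappa$. Right-continuity of $\bar U$ gives $t_{j+1}>t_j$. If both times lie in $I_k$, it also gives $|\bar U(t_{j+1})-\bar U(t_j)|\ge\delta_k$. By \eqref{vb}, the number of updates in $[s_k,s_{k+1})$ is at most
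\begin{equation}
2+C\e^{-as_k}Z_k/\delta_k.\label{nk}
\end{equation}
By induction on $k$, this number is finite, so the solution is global.

The rule \eqref{rule} ensures $|d|\le\delta_k$ on $I_k$. Hence $E_k\le\sqrt{T_0}\,\delta_k$, and \eqref{va} gives
\[
\|\e^{\mu t}d\|_{L^2(s_k,s_{k+1})}\le C^{k+1}\e^{-k^{3/2}}\|\w_0\|.
\]
The right side is summable in $k$, which proves \eqref{ges}.

Since $a<\mu$, the last term of \eqref{vc} is bounded by $C\|\w_0\|$ uniformly in $k$. Thus $Z_k\le C^{k+1}\|\w_0\|_{BV}$, and \eqref{nk} is at most
\[
C^{k+1}\e^{k^{3/2}}\e^{(\mu-a)s_k}\,\|\w_0\|_{BV}/\|\w_0\|.
\]
The indices with $s_k\le t$ satisfy $k\le\sqrt{t/T_0}$. Summing over them gives \eqref{count}.
\end{proof}

\begin{rem}
For the traffic model, a measurement at the inlet is enough. With the Volterra kernels of~\cite{burkhardt,zhangyu}, the target system gives $\w^-(0,t)=d(t-\theta_4)$ for $t\ge\theta_4$. At time $t_*=T_0+\theta_4$, the deviation is thus known on $[0,T_0]$. Equation \eqref{ren} continues it from the applied input, and by \eqref{wd} and linearity it determines the state. One can hold $U=0$ until $t_*$ and start either ETM from $\w(t_*)$. This is also the state reached from rest with the input $f$, so by Lemma~\ref{reach} it lies in $BV$ whenever $\w_0$ does.
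\end{rem}

\subsection{Minimal number of updates}
We now show that the exponent in Theorem~\ref{upper} is optimal. An input that achieves a rate above $\mu^\star$ must solve infinitely many moment equations, and it must nearly solve them by time $T$. We use the almost periodicity of exponential polynomials (see~\cite{avellar}) and a Gram matrix argument in the style of Ingham~\cite{ingham}.

Fix $\phi\in C_c^\infty(-3,0)$ with $\phi\ge0$ and $\phi=1$ on $[-2,-1]$. Given numbers $z_j\in\mathbb C$ and unit row vectors $\pi_j\in\mathbb C^{1\times p}$, $j\ge1$, define
\[
\M u=\big(\pi_j\hat u(z_j)\big)_{j\ge1},\qquad
\Gamma_{jl}=\pi_j\pi_l^*\,\hat\phi(z_j+\bar z_l).
\]
We write $\M_K$ for the first $K$ coordinates of $\M$, and $|\cdot|$ for the $\ell^2$ norm. The map $\mathcal W$ is that of Lemma~\ref{reach} with $T=3$.

\begin{lem}\label{mom}
Let $b>\mu^\star$. One can choose $z_j\neq0$ and $\pi_j$ with the following properties.
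\begin{itemize}
\item[(a)] $|z_j|\le Cj$, $C^{-1}I\le\Gamma\le CI$, and $\M$ is bounded from $L^2(-3,0)$ to $\ell^2$.
\item[(b)] For each $K$, there is a real-linear map $c\mapsto v_c$ from $\mathbb C^K$ to $C_c^\infty((-3,0);\mathbb R^p)$ such that, with $C$ independent of $K$,
\[
\|v_c\|_{H^1}\le CK|c|,\qquad|\M_Kv_c|\ge|c|/C.
\]
\item[(c)] Let $f$ correspond to $\w_0\in L^2$, and let $v\in L^2(-3,0)$. If $U$ achieves a rate $\mu>\max\{b,0\}$ from $\w_0+\mathcal Wv$, then $U\in L^2(0,\infty)$ and
\[
\sup_{T\ge0}\ \e^{(\mu-b)T}\big|\M(f+v+U\one_{[0,T)})\big|<\infty.
\]
\end{itemize}
\end{lem}
\begin{proof}
Take a closed disc $B\subset\{\re s>-b\}$ that contains a zero of $\chi_0$ and has none on its boundary. Put $\epsilon=\min_{\partial B}|\chi_0|$. By almost periodicity, the set of real $y$ with $|\chi_0(\cdot+\ii y)-\chi_0|<\epsilon/2$ on $\partial B$ meets every interval of some fixed length. By the Riemann--Lebesgue lemma, $|\chi-\chi_0|<\epsilon/2$ on $\partial B+\ii y$ for large $y$. Rouch\'e's theorem gives a zero of $\chi$ in $B+\ii y$ for every large $y$ in that set.

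For every sufficiently large $Y$, we can therefore choose zeros $z_j$ of $\chi$ with $|\im z_j-jY|\le Y/4$. Their real parts lie in a compact subset of $(-b,\infty)$ that does not depend on $Y$. Choose $\pi_j$ with
\begin{equation}
\pi_j(I-\hat\nu(z_j))=0.\label{null}
\end{equation}

(a) The diagonal entries $\hat\phi(2\re z_j)$ of $\Gamma$ lie between two positive constants independent of $Y$. On vertical strips, $|\hat\phi(s)|\le C|\im s|^{-2}$. By the Schur test, the off-diagonal part of $\Gamma$ has norm $O(Y^{-2})$. The same holds for the matrix $\Gamma'_{jl}=\pi_j\pi_l^{\mathsf T}\hat\phi(z_j+z_l)$. Fix $Y$ so that both norms are at most a quarter of the lower bound on the diagonal. This gives the bounds on $\Gamma$.

For $c\in\mathbb C^K$, put $\psi_c(t)=\sum_{l\le K}c_l\pi_l^*\e^{-\bar z_lt}$. Then
\[
\int\phi|\psi_c|^2\dd t=c^*\Gamma c,\qquad c^*\M_Ku=\int\psi_c^*u\,\dd t.
\]
By duality, $\M$ is bounded on $L^2(-2,-1)$. Translation then gives, for $t\ge-3$ and $u$ supported in $[t,t+1]$,
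\begin{equation}
|\M u|\le C\e^{bt}\|u\|_{L^2}.\label{bessel}
\end{equation}

(b) Put $v_c=\phi\,(\psi_c+\bar\psi_c)$. Then $\M_Kv_c=\Gamma_Kc+\Gamma'_K\bar c$, where the subscript denotes the leading $K\times K$ block. This gives the lower bound. The dual form of (a) is $\|\psi_c\|_{L^2(-3,0)}\le C|c|$. Differentiation multiplies $c_l$ by $-\bar z_l$, which gives the $H^1$ bound.

(c) Let $f_v$ correspond to the initial state $\mathcal Wv$. Start from rest at time $-3$, apply $v$, and use the continuous controller \eqref{bs} after time $0$. The resulting input is $v-f_v$, and the deviation has compact support. The Laplace transform of \eqref{ren} and \eqref{null} give $\M f_v=\M v$.

Now let $U$ be as in the statement. By \eqref{dw} and \eqref{ren}, the $L^2(t,t+1)$ norms of $d$ and $U$ are $O(\e^{-\mu t})$. Their Laplace transforms converge at each $z_j$, and \eqref{null} gives $\M(f+v+U)=0$. Summing \eqref{bessel} over unit intervals shows that $|\M(U\one_{[T,\infty)})|=O(\e^{-(\mu-b)T})$.
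\end{proof}

The next proof compares metric entropies, following the method of Kolmogorov and Tikhomirov~\cite{kolmogorov}. The formulation by a random perturbation follows the notion of prevalence~\cite{hunt}.

\begin{thm}\label{lower}
Let Assumption~\ref{ass} hold and let $\mu^\star<\infty$. Let $\mathcal H$ be the set of initial states with the following property: for every $\mu>\max\{\mu^\star,0\}$, every held input that achieves the rate $\mu$ satisfies
\begin{equation}
\liminf_{t\to\infty}\frac{\ln N(t)}{t}\ge\mu-\mu^\star.\label{lb}
\end{equation}
There is a random function $\Xi$ with $\|\Xi\|_{H^1}\le1$ such that, for each $\w_0\in L^2$, we have $\w_0+\Xi\in\mathcal H$ almost surely. In particular, $\mathcal H$ contains a dense subset of each of $L^2$, $BV$ and $H^1$.
\end{thm}
\begin{proof}
\emph{Step 1: the perturbation.} For integers $i,l\ge1$, apply Lemma~\ref{mom} with $b=\mu^\star+1/i$ and $K=2^l$. Let $v_{i,l}=v_c$, where $c$ is uniform on the unit ball of $\mathbb C^K$, independently for different pairs $(i,l)$. Put
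\[
v=\sum_{i,l\ge1}\epsilon_i\,l^{-2}2^{-l}v_{i,l},\qquad\Xi=\mathcal Wv.
\]
By Lemmas~\ref{reach} and~\ref{mom}(b), we can choose constants $\epsilon_i>0$ so that the series converges in $H^1$ and $\|\Xi\|_{H^1}\le1$.

Fix $i$ and the corresponding map $\M$. Let $y\in\mathbb C^K$ and $\delta>0$, and condition on all terms except $v_{i,l}$. By Lemma~\ref{mom}(b), the vectors $c$ with $|\M_Kv-y|\le\delta$ form a set of diameter at most $Cl^2K\delta$. Comparing volumes in $\mathbb R^{2K}$ gives
\begin{equation}
\mathbb P\big(|\M_Kv-y|\le\delta\big)\le(Cl^2K\delta)^{2K}.\label{ball}
\end{equation}

\emph{Step 2: counting inputs.} Fix rational numbers $0<\kappa<\kappa'$. For a large integer $T$, let $K=2^l$ be the least power of two above $\e^{(\kappa+\kappa')T/2}$. Let $\mathcal S_T$ be the set of step functions on $[0,T)$ with at most $\e^{\kappa T}$ pieces and with $L^2$ norm at most $T$.

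Given $u\in\mathcal S_T$, average it over the cells of a uniform grid of mesh $h=1/\lceil\e^{AT}\rceil$, and round the averages to $h\mathbb Z^p$. Call the result $\tilde u$. On each cell, $\e^{-z_jt}$ oscillates by at most $h|z_j|\e^{|b|T}$. Since $\|u\|_{L^1}\le T^{3/2}$,
\[
|\M_K(u-\tilde u)|\le Ch(KT)^{3/2}\e^{|b|T}\le\e^{-\kappa'T},
\]
provided the constant $A$ is large enough. The function $\tilde u$ has at most $2\e^{\kappa T}$ jumps, all on the grid. Its values lie in $h\mathbb Z^p$ and are bounded by $CT^{3/2}/h$. Each jump location and each value thus has at most $\e^{CT}$ possibilities. The functions $\tilde u$ form a deterministic set $\mathcal N_T$ with at most $\exp(CT\e^{\kappa T})$ elements.

\emph{Step 3: conclusion.} Let $f$ correspond to $\w_0$. Let $\mathcal E_T$ be the event that
\[
|\M_K(f+v+\tilde u)|\le2\e^{-\kappa'T}\quad\text{for some }\tilde u\in\mathcal N_T.
\]
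Since $l^2K\e^{-\kappa'T}\to0$, estimate \eqref{ball} gives, for large $T$,
\[
\mathbb P(\mathcal E_T)\le\exp\big(CT\e^{\kappa T}-2\e^{(\kappa+\kappa')T/2}\big).
\]
By the Borel--Cantelli lemma, almost surely only finitely many $\mathcal E_T$ occur. This holds simultaneously for the countably many triples $(i,\kappa,\kappa')$.

Fix such an outcome, and let a held input $U$ achieve a rate $\mu>\max\{\mu^\star,0\}$ from $\w_0+\Xi$. Given a rational $\kappa\in(0,\mu-\mu^\star)$, choose $i$ and a rational $\kappa'$ with $\kappa<\kappa'<\mu-b$. For all large $T$, Lemma~\ref{mom}(c) gives $\|U\|_{L^2}\le T$ and
\[
|\M(f+v+U\one_{[0,T)})|\le\e^{-\kappa'T}.
\]
If also $N(T)\le\e^{\kappa T}$, then $U\one_{[0,T)}\in\mathcal S_T$ and $\mathcal E_T$ occurs. Hence $N(T)>\e^{\kappa T}$ for all large integers $T$. As $N$ is nondecreasing, \eqref{lb} follows.

Finally, $\mathcal H$ is invariant under multiplication by nonzero scalars. For each $\epsilon>0$, it therefore contains $\w_0+\epsilon\Xi=\epsilon(\w_0/\epsilon+\Xi)$ almost surely. This gives the density.
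\end{proof}

Combining the upper and lower bounds gives the main result.

\begin{thm}\label{main}
Consider \eqref{s1}--\eqref{s3} under Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] Exponential stabilization of all $L^2$ initial states by held inputs with a positive dwell time is possible if and only if $\mu^\star>0$. In that case, $\mu^\star$ is the supremum of the rates achievable in this way from all initial states. The necessity holds even if the dwell time and the overshoot depend on the initial state.
\item[(ii)] Let $\mu>\max\{\mu^\star,0\}$ and $\w_0\in\mathcal H\cap BV$. The intermittent ETM achieves the rate $\mu$ with
\[
\lim_{t\to\infty}\frac{\ln N(t)}{t}=\mu-\mu^\star,
\]
and no held input achieves this rate with a smaller exponent.
\end{itemize}
\end{thm}
\begin{proof}
A positive dwell time implies $N(t)=O(t)$, which is incompatible with \eqref{lb}. So (i) follows from Theorems~\ref{dwell} and~\ref{lower}. Part (ii) follows from Theorems~\ref{upper} and~\ref{lower}.
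\end{proof}

\subsection{Comparison with time-triggered control}
A function of bounded variation can be approximated in $L^2$ by $N$ steps with error $O(N^{-1})$ if the breakpoints are free. With fixed breakpoints, the worst-case order is $N^{-1/2}$ (see~\cite{devore}). This classical gap has an exact counterpart in the control problem.

\begin{thm}\label{tt}
Let Assumption~\ref{ass} hold and let $\mu>\max\{\mu^\star,0\}$.
\begin{itemize}
\item[(i)] Fix a sequence of update times. Suppose that, for every $\w_0\in BV$, some held input with these times achieves the rate $\mu$. Then
\[
\liminf_{t\to\infty}\frac{\ln N(t)}t\ge2(\mu-\mu^\star).
\]
\item[(ii)] For every $\kappa>2(\mu-\mu^\star)$, there is a fixed sequence with $N(t)\le C\e^{\kappa t}$ whose intermittent input gives $\|\w(t)\|\le C\e^{-\mu t}\|\w_0\|_{BV}$ for every $\w_0\in BV$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Apply Lemma~\ref{mom} with $\mu^\star<b<\mu$. Let $\mathcal V_T\subset\ell^2$ be the complex span of the vectors $\M(U\one_{[0,T)})$, where $U$ ranges over the held inputs with the given times. Its dimension is at most $pN(T)$. Consider the continuous seminorms
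\[
v\mapsto\e^{(\mu-b)T}\,{\rm dist}(\M v,\mathcal V_T),\qquad T\ge0,
\]
on $BV(-3,0)$. They are pointwise bounded by Lemma~\ref{reach} and by Lemma~\ref{mom}(c) with $\w_0=0$. By the Banach--Steinhaus theorem, they are uniformly bounded.

Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis of $\mathbb R^p$. For $\theta\in(-3,0)$, the functions $v=\mathbf e_i\one_{[\theta,0)}$ are bounded in $BV$ and satisfy
\[
z_j(\M v)_j=\pi_j\mathbf e_i(\e^{-z_j\theta}-1).
\]
Put $K=2p(N(T)+1)$ and $y_i(\theta)=(\pi_j\mathbf e_i\e^{-z_j\theta})_{j\le K}$. Project $\mathcal V_T$ onto the first $K$ coordinates, multiply coordinate $j$ by $z_j$, and adjoin $y_1(0),\dots,y_p(0)$. This gives a subspace of $\mathbb C^K$ of dimension at most $K/2$. The orthogonal projection $P$ onto its complement satisfies
\[
|Py_i(\theta)|\le CK\e^{-(\mu-b)T}.
\]
Since $\sum_i\int\phi\,y_iy_i^*\,\dd\theta=\Gamma_K$, Lemma~\ref{mom}(a) gives
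\[
\frac K{2C}\le{\rm tr}(P\Gamma_K)=\sum_i\int\phi|Py_i|^2\dd\theta\le CK^2\e^{-2(\mu-b)T}.
\]
Thus $K\ge\e^{2(\mu-b)T}/C$. Letting $T\to\infty$ and then $b\downarrow\mu^\star$ proves (i).

(ii) Choose $\kappa'\in(2(\mu-\mu^\star),\kappa)$ and $a<\mu^\star$ with $a+\kappa'/2>\mu$. Divide $I_k$ into $n_k=\lceil\e^{\kappa's_k}\rceil$ equal cells, and update at their endpoints. Then $N(t)\le C\e^{\kappa t}$. On each cell, $|d|$ is at most the variation of $\bar U$ over the interior of the cell. Hence \eqref{vb} gives
\[
E_k\le Cn_k^{-1/2}\e^{-as_k}Z_k.
\]
The sequence $C^{k+1}n_k^{-1/2}$ is bounded, so \eqref{vc} gives $Z_{k+1}\le CZ_k$. By \eqref{va},
\[
\|\e^{\mu t}d\|_{L^2(s_k,s_{k+1})}\le C^{k+1}\e^{(\mu-a-\kappa'/2)s_k}\|\w_0\|_{BV}.
\]
This is summable in $k$, and \eqref{wd} completes the proof.
\end{proof}

\section{Numerical Example}\label{sec5}
For a single input, put $\varrho_j=R_jQ_j$ and $\bar\theta_j=\theta_j+\theta_{n+1}$. Then
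\[
\chi_0(s)=1-\sum\nolimits_{j\le n}\varrho_j\e^{-s\bar\theta_j}.
\]
If all $\varrho_j$ vanish, then $\mu^\star=\infty$. Otherwise, let $\mu_0$ solve $\sum_j|\varrho_j|\e^{\mu_0\bar\theta_j}=1$. The triangle inequality gives $\mu^\star\ge\mu_0$. Equality holds if the $\bar\theta_j$ are rationally independent, by the theorems of Kronecker and Hurwitz (see~\cite{avellar}). So $\sum_j|\varrho_j|<1$ is sufficient for stabilization with a dwell time, and it is necessary in the rationally independent case. For $2\times2$ systems, the exact condition is $|RQ|<1$, and $\mu^\star=\bar\theta_1^{-1}\ln(1/|RQ|)$. For comparison, the decay rate of the norm certified in~\cite{somathilake} is below $\bar\theta_1^{-1}\ln(1/(2|RQ|))$.

For $n=3$, we have $\mu^\star<0$ whenever
\begin{equation}
|\varrho_1|+|\varrho_3|<\min\{1,|\varrho_2|-1\}.\label{bad}
\end{equation}
To see this, compare $\chi_0$ with $1-\varrho_2\e^{-s\bar\theta_2}$ by Rouch\'e's theorem on a long rectangle in the right half-plane. Its left side lies on the imaginary axis, and its horizontal sides lie on two consecutive lines where $\varrho_2\e^{-s\bar\theta_2}$ is negative.

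We now compute the $\varrho_j$ for \eqref{lin1}--\eqref{lin2}. The inlet conditions say that $(\tilde\rho_{\rm h},\tilde\rho_{\rm a},y_{\rm h},y_{\rm a})$ is a multiple of $(0,0,1,-1)$. Decompose this vector into the four waves, and let $q_j$ be the total flux carried by wave $j$. The boundary conditions have the form \eqref{s2}--\eqref{s3}, after a scaling of the input, when $q_4\ne0$. The diagonal source coefficients of the waves are $-1/\tau_{\rm a}$, $0$, $-1/\tau_{\rm h}$ and $0$. Removing them gives
\[
\varrho_1=-\frac{q_1}{q_4}\e^{-\frac L{v_{\rm a}^\star\tau_{\rm a}}},\quad
\varrho_2=-\frac{q_2}{q_4},\quad
\varrho_3=-\frac{q_3}{q_4}\e^{-\frac L{v_{\rm h}^\star\tau_{\rm h}}}.
\]
For $j\in\{2,4\}$, put $u_i=1/(v_i^\star-\lambda_j)$. A right eigenvector of the transport matrix is $(b_{\rm h}u_{\rm h},b_{\rm a}u_{\rm a},0,0)$, and a left eigenvector is $(\alpha_{\rm h}u_{\rm h},\alpha_{\rm a}u_{\rm a},-\alpha_{\rm h}u_{\rm h}^2,-\alpha_{\rm a}u_{\rm a}^2)$. The flux of a wave is its speed times its total density, so
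\begin{equation}
q_j=\lambda_j\frac{(b_{\rm h}u_{\rm h}+b_{\rm a}u_{\rm a})(\alpha_{\rm a}u_{\rm a}^2-\alpha_{\rm h}u_{\rm h}^2)}{\alpha_{\rm h}b_{\rm h}u_{\rm h}^2+\alpha_{\rm a}b_{\rm a}u_{\rm a}^2}.\label{qj}
\end{equation}
The inlet vector has zero total flux and zero total density. The relations $\sum_jq_j=\sum_jq_j/\lambda_j=0$ thus determine $q_1$ and $q_3$.

Take $L=1$ km, $\tau_{\rm h}=30$ s, $\tau_{\rm a}=60$ s and $\gamma_{\rm h}=\gamma_{\rm a}=2$. In km/h, let $V_{\rm h}=90$, $V_{\rm a}=67.5$, $v_{\rm h}^\star=30$ and $v_{\rm a}^\star=15$. For $AO=0.75$, these speeds correspond to $\overline{AO}_{\rm h}\approx0.92$ and $\overline{AO}_{\rm a}\approx0.85$. Let the AV account for two thirds of the occupancy. Then $\alpha_{\rm h}b_{\rm h}=40$ and $\alpha_{\rm a}b_{\rm a}=70$, and \eqref{disp} gives $\lambda_2=25$ and $\lambda_4=-90$. Both exponential factors above equal $\e^{-4}$. In terms of the ratio of impact areas $\zeta=\alpha_{\rm a}/\alpha_{\rm h}$, formula \eqref{qj} becomes
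\[
q_2=\frac{5(8\zeta-7)(\zeta-4)}{46\zeta},\quad q_4=-\frac{3(\zeta+2)(64\zeta-49)}{644\zeta}.
\]
Two values of $\zeta$ give the following numbers, with the $\varrho_j$ rounded.
\begin{center}
\begin{tabular}{c|cc|ccc}
$\zeta$&$q_1$&$q_3$&$\varrho_1$&$\varrho_2$&$\varrho_3$\\ \hline
$2$&$-11/14$&$5/2$&$-0.020$&$-1.329$&$0.062$\\
$3$&$-19/14$&$37/12$&$-0.022$&$-0.555$&$0.051$
\end{tabular}
\end{center}
For $\zeta=3$, we have $\sum_j|\varrho_j|<1$, so Theorem~\ref{dwell} gives exponential stability with a uniform dwell time. For $\zeta=2$, condition \eqref{bad} holds. The continuous controller \eqref{bs} still brings this system to equilibrium in finite time, but no held input with a dwell time gives exponential decay from a state in $\mathcal H$. The stability and dwell-time conclusions of~\cite{zhangyu} therefore cannot hold together for all parameters of the traffic model. Theorem~\ref{upper} applies in both cases.

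\section{Conclusions}\label{sec6}
For the linearized mixed-autonomy model, and for all systems satisfying Assumption~\ref{ass}, the critical rate $\mu^\star$ separates two regimes. A positive decay rate below $\mu^\star$ can be achieved with a uniform dwell time, and even with finitely many updates. For a positive rate $\mu$ above $\mu^\star$ and initial states of bounded variation, the worst-case number of updates grows exponentially. The critical exponent is $\mu-\mu^\star$ for event-triggered control and $2(\mu-\mu^\star)$ for time-triggered control.

At $\mu=\mu^\star>0$, Theorem~\ref{upper} gives a subexponential count for these states, and we have not decided whether a dwell time is possible. Other open questions are the exponents for initial states smoother than $H^1$, the robustness of the intermittent ETM, whose pauses grow with time, and the nonlinear traffic model.

\end{document}
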